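# Feedback Gain Versus Control Cost in Multi-Agent Systems with Choice-Based Actions

Claude

*Autonomous unpublished manuscript*

*Abstract* — Several agents steer one linear system toward a target determined by their private choices. They have no communication channel and no memory: each control depends only on time, the current state and the agent's own choice. We determine how much feedback gain they need to approach the cost of a controller that knows all the choices. We assume a noise-free, jointly controllable system, a finite-horizon quadratic cost, a generic target tensor, and a square-integrable random initial state with density bounded below on some ball. As the Lipschitz gain $\kappa$ grows, the least excess cost has order $\kappa^{-2/3}$ if the state is scalar. It has order $\kappa^{-4/5}$ if the state is not scalar and the combined input matrix has rank one. In every other case it has order $\kappa^{-1}$, up to a factor $\log^2\kappa$. Affine laws leave a constant excess at any gain. Without a gain bound, memoryless feedback realizes every target tensor exactly, from every initial state, with energy arbitrarily close to the centralized minimum. The target is still reached under matched disturbances of known bound.

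## I. Introduction

In a choice-based control system, the state that a team must reach depends on choices that its members make in private. Wong [10] introduced such systems, and Wong and Baillieul [11] asked how control energy can be traded against the exchange of information. For bilinear input-output maps and a known initial state, they compared the extremes of no communication and full information. They also proposed signaling through small movements of the plant.

Guo, Wong and Liu [3] treated linear plants without signaling. In that setting only *compatible* targets can be realized, namely sums of terms that each depend on one agent's choice. They found the optimal open-loop controls when every agent can control the plant alone, and converted them into memoryless affine feedback. This feedback ignores what the state reveals about the choices, and its controls blow up at the terminal time. Incompatible targets were approached through a terminal penalty, and plants that are only jointly controllable were left open.

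Later work lets agents learn from the plant. Liu, Wong and Guo [7] infer the choices recursively and obtain suboptimal controllers. Liu and Wong [6] study control actions as signals. Chen and Gündüz [1] let a leader convey a Gaussian target to a follower through a noisy plant, and report numerical costs near the full-information bound. To our knowledge, no matching upper and lower bounds are known for the cost of private choices under memoryless feedback.

A memoryless team can store information only in the plant state. Its feedback gain limits how finely it can read that state, so gain plays the role of a communication resource. Our main result, Theorem 1, gives the rate at which this resource buys down the cost. For generic targets and a random initial state, exactly three exponents occur among jointly controllable plants: $2/3$, $4/5$ and $1$. Which one occurs depends only on the state dimension and the input rank. Theorem 2 removes the gain bound and solves the exact realization problem of [3] for arbitrary targets and jointly controllable plants. Signaling with stored observations is a familiar route to feasibility. The point of Theorem 2 is that one memoryless law is nearly optimal from all initial conditions and tolerates bounded matched disturbances.

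Three earlier ideas enter the proofs. Quantizing a state so that another controller can read it goes back to Witsenhausen [9]; see [2] for lattice versions. Repeated doubling of a length scale, with the resulting exponent $2/3$, comes from the work of Kohn and Müller [5] on branched microstructure. Retaining a candidate until some agent objects is a device from uncoupled game dynamics, as in [4].

Section II gives an example and formulates the problem. Section III states the main theorem and proves the lower bounds, and Section IV proves the upper bounds. Section V treats exact realization. Section VI concludes.

## II. Motivating example and problem formulation

### A. Motivating Example

In the rendezvous problem of [3], the separation $x_1$ of two joggers obeys $\dot x_1=x_2$, $\dot x_2=u_1-u_2$. Each jogger has two choices. The desired final velocity is zero, and the desired separation is given by one of the matrices

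$$\begin{bmatrix}5&0\\0&-5\end{bmatrix},\qquad\begin{bmatrix}5&0\\0&0\end{bmatrix}.$$

Only the first is compatible. For both, the best control for one jogger depends on the other's choice.

The following heuristic suggests what to do. The joggers gather the possible velocities into thin lanes a distance $a$ apart, with one family of lanes for each pair of choices. The current lane then identifies the choices. Gathering over a time $\tau$ costs about $a^2/\tau$. Different families accelerate differently, however, so each lane crosses about $\tau/a$ others. With gain $1/h$, each crossing confuses the agents for a time of about $h$. Balancing $a^2/\tau$ against $h\tau/a$ gives a cost $h^{2/3}\tau^{1/3}$.

Once $a\tau$ reaches $h$, positions can also be gathered into lanes, and most crossings become harmless. This happens at $\tau=h^{2/5}$, where the cost is $h^{4/5}$. We will prove that this is the optimal order for both matrices.

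### B. Problem Setup

Consider $L\ge2$ agents and the system

$$\dot x=Ax+\sum_{l=1}^LB_lu_l=Ax+Bu,\qquad x\in\mathbb R^n,\quad 0\le t\le T. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is controllable, and no $B_l$ is zero.

Agent $l$ knows its own choice $\theta_l\in\{1,\dots,N_l\}$. The profile $\theta=(\theta_1,\dots,\theta_L)$ is uniform on a set $\Theta$ of $N=\prod_lN_l\ge2$ elements. The target tensor $H$ assigns an arbitrary $H_\theta\in\mathbb R^n$ to each profile.

A *law* is a family of Borel functions $u_l^i(t,x)$. Under profile $\theta$, agent $l$ applies $u_l^{\theta_l}(t,x(t))$. The law has *gain at most $\kappa$* if each $u_l^i(\cdot,0)$ is square integrable and

$$|u_l^i(t,x)-u_l^i(t,x')|\le\kappa|x-x'|\quad\text{for all }l,i,t,x,x'.$$

**Assumption 2.** The initial state $x_0$ is independent of $\theta$ and has a finite second moment. On some ball $\mathcal B$, its distribution dominates a positive multiple of Lebesgue measure.

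For a fixed $f>0$ we use the cost of [3, Section V], averaged also over $x_0$:

$$J=\mathbb E\Big[\int_0^T|u|^2dt+f\,|x(T)-H_\theta|^2\Big].$$

The centralized solution is classical. Put

$$W(t)=\int_t^Te^{A(T-s)}BB^\top e^{A^\top(T-s)}ds,\qquad R(t)=(W(t)+I/f)^{-1},$$

and, with $\zeta=H_\theta-e^{A(T-t)}x$, define

$$V_\theta(t,x)=\zeta^\top R\zeta,\qquad u^*_\theta=B^\top e^{A^\top(T-t)}R\zeta=K(t)x+d_\theta(t).$$

The matrix $K$ does not depend on $\theta$. Differentiation along any trajectory gives

$$\dot V_\theta+|u|^2=|u-u^*_\theta|^2. \tag{2}$$

Thus the centralized optimum is $J^*=\mathbb EV_\theta(0,x_0)$. We study

$$\Delta(\kappa)=\inf\{J-J^*:\text{ the law has gain at most }\kappa\}.$$

Let $\dot\Phi=(A+BK)\Phi$ with $\Phi(0)=I$. Set $z=\Phi^{-1}x$, $w=u-Kx$ and $G=\Phi^{-1}B$. By (1) and (2),

$$\dot z=G(t)w,\qquad J-J^*=\mathbb E\int_0^T|w-d_\theta(t)|^2dt. \tag{3}$$

Laws $u_l^i(t,x)$ correspond bijectively to laws $w_l^i(t,z)$. For $\kappa\ge1$, a gain bound $\kappa$ on either gives a bound $O(\kappa)$ on the other. We work with (3) through Section IV.

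Write $d_{l,\theta}$ for agent $l$'s component of $d_\theta$. We call $H$ *coupled* if there are $l,\theta,\theta'$ such that

$$\theta_l=\theta'_l,\qquad d_{l,\theta}(0)\ne d_{l,\theta'}(0). \tag{4}$$

**Remark 1.** The difference in (4) is $B_l^\top e^{A^\top T}R(0)(H_\theta-H_{\theta'})$. Hence the uncoupled tensors form a proper linear subspace, and generic compatible tensors are also coupled. If $n=1$, every nonconstant tensor is coupled. Both rendezvous targets are coupled, because $B_1^\top e^{A^\top T}R(0)(1,0)^\top$ is a positive multiple of $T^2/2+T/f$.

Unless stated otherwise, constants $c,C>0$ may depend on all the problem data, but not on the gain or the law.

## III. The trade-off between gain and cost

**Theorem 1.** *Under Assumptions 1 and 2, let $H$ be coupled. For all sufficiently large $\kappa$:*

*(a) if $n=1$, then $c\kappa^{-2/3}\le\Delta(\kappa)\le C\kappa^{-2/3}$;*

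*(b) if $n\ge2$ and $\operatorname{rank}B=1$, then $c\kappa^{-4/5}\le\Delta(\kappa)\le C\kappa^{-4/5}$;*

*(c) if $\operatorname{rank}B\ge2$, then $c\kappa^{-1}\le\Delta(\kappa)\le C\kappa^{-1}\log^2\kappa$.*

*The upper bounds hold for every $H$.*

In both halves of the proof, $h$ is a small length proportional to $1/\kappa$. Put $\tau_*=1$ in case (a) and $\tau_*=h^{2/5}$ in case (b), and define

$$a_*=h^{1/3}\tau_*^{2/3},\qquad \Delta_*=\frac{a_*^2}{\tau_*}=\frac{h\tau_*}{a_*}. \tag{5}$$

Then $h\ll a_*\ll\tau_*$. In case (a), $\Delta_*=h^{2/3}$. In case (b), $\Delta_*=h^{4/5}$ and $a_*\tau_*=h$. In these two cases we write $B=g_0\beta^\top$ with $|g_0|=1$, so that $G=g(t)\beta^\top$ with $g=\Phi^{-1}g_0$.

*Proof of the lower bounds.* Fix $l,\theta,\theta'$ satisfying (4). Choose $\delta>0$ and $0<T_1\le\min(1,T)$ such that $|d_{l,\theta}-d_{l,\theta'}|\ge2\delta$ on $[0,T_1]$. Consider a law $w$ with gain at most $\delta/h$ and excess cost $\Delta$.

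Let $z_\theta(t,\xi)$ be its trajectory from $\xi$ under $\theta$, and let $e_\theta(t,\xi)$ be the error $w-d_\theta$ along that trajectory. By (3) and Assumption 2,

$$\int_{\mathcal B}\int_0^T\big(|e_\theta|^2+|e_{\theta'}|^2\big)\,dt\,d\xi\le C\Delta. \tag{6}$$

*Step 1: the cost of one encounter.* For two initial points $\xi,\xi'$, put

$$D(t)=z_\theta(t,\xi)-z_{\theta'}(t,\xi'),\qquad \varepsilon(t)=|e_\theta(t,\xi)|+|e_{\theta'}(t,\xi')|.$$

Agent $l$ uses the same function on both trajectories. If $t\le T_1$ and $|D|\le h$, its two inputs differ by at most $\delta$, so $\varepsilon\ge\delta$. At such times $|\dot D|\le C(1+\varepsilon)\le C\varepsilon^2$. For any compact interval $I\subset[0,T_1]$, it follows that

$$\min_I|D|\le h/2\ \text{ and }\ \max_I|D|\ge h\quad\Longrightarrow\quad\int_I\varepsilon^2dt\ge ch. \tag{7}$$

Take $\xi'=\xi$. Either (7) applies on $[0,T_1]$, or $\varepsilon\ge\delta$ throughout that interval. Integrating over $\xi$ gives $\Delta\ge ch$, which proves the lower bound in (c).

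*Step 2: a single input forces many encounters.* Suppose $\operatorname{rank}B=1$, and let $\gamma(t)=\int_0^tG(d_\theta-d_{\theta'})$. The vector $d_\theta(0)-d_{\theta'}(0)$ is a nonzero multiple of $\beta$. After decreasing $T_1$ and possibly exchanging $\theta$ and $\theta'$, we have $g_0^\top\dot\gamma\ge c$ on $[0,T_1]$. We may also assume that $\mathcal B'+\gamma(t)\subset\mathcal B$ there, where $\mathcal B'$ is the concentric ball of half the radius.

Place at least $c\tau_*/a_*$ disjoint intervals $I_j=[m_j-a_*,m_j+a_*]$ in $[0,T_1\tau_*]$. For a given $j$, pair each $\xi\in\mathcal B'$ with $\xi'=\xi+\gamma(m_j)$. Then

$$D(t)=\gamma(t)-\gamma(m_j)+r(t),\qquad r(t)=\int_0^tg\,\beta^\top(e_\theta-e_{\theta'}).$$

Let $\eta$ be a small constant. If $\Delta>\eta^2\Delta_*$, we are done. Otherwise (6) and Markov's inequality show that, for each $j$, at least half of $\mathcal B'$ satisfies $\int_0^T\varepsilon^2\le\eta\Delta_*$. For such a $\xi$, the Cauchy–Schwarz inequality gives

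$$\int_0^{T_1\tau_*}\varepsilon\,dt\le\sqrt\eta\,a_*,$$

so $|r|\le C\sqrt\eta\,a_*$ on $I_j$. For small $\eta$, the scalar $g_0^\top D$ is therefore at most $-ca_*$ at the left end of $I_j$ and at least $ca_*>h$ at the right end. It vanishes at some $t^*$ with $|t^*-m_j|\le C\sqrt\eta\,a_*$.

In case (a) this means $D(t^*)=0$. In case (b), the component of $g(t)$ orthogonal to $g_0$ is $O(t)$, so

$$|D(t^*)|\le C\tau_*\Big(|t^*-m_j|+\int_0^{t^*}\varepsilon\,dt\Big)\le C\sqrt\eta\,a_*\tau_*\le h/2.$$

Thus (7) applies on $I_j$. Integrate over these $\xi$ and sum over $j$. The intervals are disjoint and the maps $\xi\mapsto\xi'$ are translations, so (6) gives $C\Delta\ge ch\tau_*/a_*=c\Delta_*$. □

The next result shows that nonlinearity is essential. It covers in particular the target-approaching laws of [3].

**Proposition 1.** *Under the hypotheses of Theorem 1, every law that has finite gain and is affine in the state satisfies $J-J^*\ge c$, with $c$ independent of the gain.*

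*Proof.* The map $\xi\mapsto z_\theta(t,\xi)-\xi-\int_0^tGd_\theta$ is affine, and its norm in $L^2(\mathcal B)$ is at most $C\sqrt\Delta$. If $\Delta$ is small, $z_\theta(t,\cdot)$ therefore vanishes at a point of norm at most $C$. Evaluating the affine function $e_\theta(t,\cdot)$ there gives

$$|w_l^{\theta_l}(t,0)-d_{l,\theta}(t)|^2\le C\int_{\mathcal B}|e_\theta(t,\xi)|^2d\xi.$$

The same holds for $\theta'$, with the same value $w_l^{\theta_l}(t,0)$. Add the two inequalities, integrate over $[0,T_1]$ and use (6). □

## IV. Control laws attaining the upper bounds

We complete the proof of Theorem 1 by constructing a bounded law $w$ with gain $O(1/h)$ and excess cost $O(\Delta_*)$. Write $\lambda=\log(1/h)$, and put $\Delta_*=h\lambda^2$ in case (c).

We first build a feedback that gathers almost all states into a sparse set. We then give each profile its own moving copy of this set. Finally, we show that the agents can implement all these motions with one law.

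### A. Coordinates and Scales

We use one or two linear coordinates $Pz$.

- In case (a), $Pz=s=z$.
- In case (b), $Pz=(s,q)=(g_0^\top z,\,p^\top z)$, where $p^\top g_0=0$ and $p^\top\dot g(0)=1$. Such a $p$ exists: $\dot g(0)$ equals $-Ag_0$ modulo $g_0$, and controllability makes $Ag_0$ independent of $g_0$.
- In case (c), $Pz=s\in\mathbb R^2$. We choose $P$ so that $PB$ has rank two and the first row of $P$ annihilates no $B_l$.

For a small fixed $T_0\le\min(1,T)$, the following hold on $[0,T_0]$. There is a bounded matrix $G^\dagger(t)$ such that the input $G^\dagger v$ produces $\dot s=v$. Each agent alone can move the first component of $s$ at unit speed with a bounded input. In case (b), every input satisfies

$$\dot q=\rho(t)\dot s,\qquad \rho(0)=0,\qquad \tfrac12\le\dot\rho\le2. \tag{8}$$

The interval $[0,3a_0]$ is used for initialization. It is followed by stages $[t_j,t_{j+1}]$, $j\ge0$, where $t_0=3a_0$. Stage $j$ has duration $\tau_j$ and spacing $a_j=2^ja_0$, with $\tau_0=a_0$.

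In cases (a) and (b), put

$$j_*=\lceil\log_{3/2}(\tau_*/a_*)\rceil,\qquad a_0=2^{-j_*}a_*,\qquad \tau_{j+1}=\begin{cases}3\tau_j,&j<j_*,\\6\tau_j,&j\ge j_*.\end{cases}$$

Then $a_{j_*}=a_*$ and $\tau_*\le\tau_{j_*}\le\frac32\tau_*$. Since $a_*/h=(\tau_*/a_*)^2$, the ratio $a_0/h\asymp(9/8)^{j_*}$ grows like a positive power of $1/h$. In case (b), also put $b_j=4^{j-j_*}h/64$, so that

$$b_{j+1}\le a_j\tau_j/16\qquad(j\ge j_*). \tag{9}$$

In case (c), put $a_0=Mh\lambda$ and $\tau_{j+1}=4\tau_j$, where the constant $M\ge2$ will be fixed in Lemma 2.

Let $k$ be the last index with $t_{k+1}\le T_0$. In all cases $a_0\ge2h\lambda$, $a_j\le\tau_j$, $t_{j+1}\le C\tau_j$, $k=O(\lambda)$ and $\tau_k\ge c$. We count the remaining interval $[t_{k+1},T]$ as part of stage $k$, whose length is still $O(\tau_k)$. We have

$$a_0+h\lambda^2+\sum_{j\le k}a_j^2/\tau_j=O(\Delta_*). \tag{10}$$

Indeed, in (a) and (b) the terms of the sum have ratio $4/3$ before $j_*$ and $2/3$ afterward. In (c) they all equal $a_0$.

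Let $\Lambda_j$ denote the lattice $a_j\mathbb Z$ in case (a), $a_j\mathbb Z\times b_j\mathbb Z$ in case (b), and $a_j\mathbb Z^2$ in case (c).

### B. Gathering the States

Define

$$\psi_a(\xi)=\big(1-\operatorname{dist}(\xi,a\mathbb Z)/h\big)_+.$$

For a nondecreasing Lipschitz function $y(t)$, a *sweep* of period $a$ is the scalar velocity field $\dot y\,\psi_a(s-y)$. The points of $y+a\mathbb Z$, called *blades*, are trajectories. The equation for $s-y$ shows three facts:

- A state between $0$ and $h$ ahead of a blade stays in that range.
- A state at least $h$ from every blade is at rest.
- A state at distance $r<h$ behind a blade falls back according to $\dot r=\dot y\,r/h$.

On $[0,2a_0]$, the agents apply to each component of $s$ a sweep of period $a_0$ with $\dot y=1$. They use the input $G^\dagger v$, which requires no knowledge of the choices. A state initially at least $h^3$ behind the next blade is at least $h$ behind it after time $2h\lambda\le a_0$. The following blade collects it within a further time $a_0$.

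By averaging, the initial phase can be chosen so that the other states have probability $O(h^2)$. Translate the origin of $z$ accordingly. At time $2a_0$, outside this exceptional event, every component of $s$ lies in $a_0\mathbb Z+[0,h]$. Call the resulting random state $\bar z$.

**Lemma 1.** *There is a bounded field $v(t,Pz)$ on $[t_0,T]$, with gain $O(1/h)$ and equal to zero after $t_{k+1}$, such that $\int\sup_z|v|^2dt=O(\Delta_*)$. Outside an event of probability $O(h)$, the trajectory from $z(t_0)=\bar z$ under the input $G^\dagger v$ satisfies $Pz(t)\in\mathcal C(t)$ for all $t$.*

*Here, in stage $j$, $\mathcal C(t)$ is the closed $Ch$-neighborhood of $F(t)+\Lambda_j$. The set $F(t)$ is deterministic and has at most four points. They move at bounded speed, apart from boundedly many jumps per stage. In stage $0$ they start in $\Lambda_0$ and do not jump.*

*Proof.* We maintain the property that each component of $s(t_j)$ lies in $a_j\mathbb Z+[0,h]$. Fix a stage and write $a=a_j$, $\tau=\tau_j$.

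Every sweep in the stage is allotted an interval of length $\tau/4$. Its function $y$ increases linearly by $a$ over a subinterval of length $\tau/8$ and is otherwise constant. In case (b), sliding this subinterval moves $\int\rho\,dy$ continuously through a range of length at least $a\tau/16$, by (8). We can therefore prescribe that integral modulo any positive number at most $a\tau/16$.

*Merging.* Apply a sweep of period $2a$, with $y$ going from $a$ to $2a$. States near odd multiples of $a$ travel with the blades. The others move by at most $h$. All finish in $2a\mathbb Z+[0,h]$. In case (c) we do this in both components.

In cases (a) and (c), and in case (b) with $j<j_*$, the stage consists of this merge alone. Each component of $s$ stays within $h$ of $\{0,y(t)\}+a\mathbb Z$. No condition on $q$ is needed when $j<j_*$, because then $b_j<h$.

*Folding.* In case (b) with $j\ge j_*$, the merge is preceded by two folds. A fold with parameter $b$ gathers values of $q$ near $b\mathbb Z$ toward $2b\mathbb Z$. We use first $b=b_j$ and then $b=2b_j$. A fold has four steps, with $s$ read modulo $a$.

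1. For time $h$, apply
$$v=4\min\{1,(\operatorname{dist}(q,2b\mathbb Z)-b/2)_+/h\}.$$
Now $s\in[0,5h]$. By averaging, choose $s_0\in[2h,3h]$ such that $|s-s_0|<h^3$ has probability at most $2h^2$. Add this event to the exceptional event.

2. For time $2h\lambda$, apply $v=\psi_a(s-s_0-h)-\psi_a(s-s_0+h)$. This field equals $(s-s_0)/h$ when $|s-s_0|\le h$. It separates the states into a rear group in $[0,s_0-h]$ and a front group in $[s_0+h,5h]$.

3. Apply a sweep of period $a$ with $y$ going from $s_0$ to $s_0+a$. Time it so that $\int\rho\,dy\equiv b\pmod{2b}$. The front group stays within $3h$ of its blade, and the rear group moves by at most $4h$. Both finish in $s_0+[0,h]$.

4. Translate $s$ by $-s_0$ at unit speed.

Time the subsequent merge so that $\int\rho\,dy\equiv0\pmod{b_{j+1}}$. All three timings are available by (9). Steps 1, 2 and 4 take time $O(h\lambda)$, so they fit in the unused quarter of the stage.

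We now bound the spread of $q$. During any fold or merge, $s$ is within $O(h)$ either of a constant or of $y$ plus a constant. Since $\rho=O(\tau_j)$, integration by parts in (8) shows that the change in $q$ up to any intermediate time is, respectively,

$$O(h\tau_j)\qquad\text{or}\qquad\int\rho\,dy+O(h\tau_j). \tag{11}$$

At the start of a fold, let $r_0=\operatorname{dist}(q,2b\mathbb Z)$ and $r_1=b-r_0$. The distance to $b\mathbb Z$ is $\min(r_0,r_1)$. A state in the front group cannot have had $v\equiv0$ in step 1, so $r_1\le b/2+O(h\tau_j)$. Its final distance to $2b\mathbb Z$ is $r_1+O(h\tau_j)$. A state in the rear group cannot have had $v\equiv4$, so $r_0\le b/2+h+O(h\tau_j)$. Its final distance is $r_0+O(h\tau_j)$.

Thus a fold increases the distance to the current lattice by at most $2h+O(h\tau_j)$. If the old distance is less than $b/2-Ch$, the increase is only $O(h\tau_j)$. A merge also adds only $O(h\tau_j)$.

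Before the first fold the distance is at most $h$. After $i$ folds it is $O((i+1)h)$, whereas $b=2^ih/64$. Hence the extra $2h$ can occur only boundedly many times. Since $\sum_{j\le k}\tau_j\le1$, the distance remains $O(h)$. By (11), we may take

$$F(t)=\Big\{(0,0),\ \Big(y(t),\int^t\rho\,dy\Big)\Big\}$$

during sweeps, and $F(t)=\{(0,0)\}$ at other times.

There are $O(\lambda)$ folds, so the exceptional probability is $O(h^2\lambda)=O(h)$. Stage $j$ contributes $O(a_j^2/\tau_j+h\lambda)$ to $\int\sup_z|v|^2dt$. Now use (10). □

### C. Separating the Profiles

Use mixed-radix notation to choose numbers $c_l(i)\in[0,1)$ such that $\sum_lc_l(\theta_l)$ enumerates $\{0,1/N,\dots,(N-1)/N\}$. During $[2a_0,3a_0]$, agent $l$ uses a bounded open-loop input to translate the first component of $s$ by $a_0c_l(\theta_l)$. Then $z(t_0)=\bar z+\Gamma_\theta(t_0)$ for a deterministic vector $\Gamma_\theta(t_0)$.

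For each profile choose a continuous piecewise linear path $\sigma_\theta$, with $\sigma_\theta(t_0)=0$ and constant after $t_{k+1}$. Every component of $\sigma_\theta(t_{j+1})$ is drawn uniformly from $[0,a_j]$, independently of all other draws. This randomness is used only to select a deterministic design. Define

$$\dot\Gamma_\theta=G\,(d_\theta+G^\dagger\dot\sigma_\theta),\qquad \hat w_\theta(t,z)=d_\theta+G^\dagger\big[\dot\sigma_\theta+v(t,P(z-\Gamma_\theta))\big]. \tag{12}$$

The terms containing $G^\dagger$ vanish after $t_{k+1}$. Under the centralized input $\hat w_\theta$, the difference $z-\Gamma_\theta$ follows the trajectory of Lemma 1. Put

$$\chi_\theta(t,z)=\Big(1-\frac1h\operatorname{dist}\big(P(z-\Gamma_\theta(t)),\mathcal C(t)\big)\Big)_+.$$

Distinct profiles are *in contact* at time $t$ if their functions $\chi_\theta(t,\cdot)$ are all positive at some common point.

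**Lemma 2.** *The paths $\sigma_\theta$ can be chosen as follows. In cases (a) and (b), no four profiles are ever in contact, and the times at which some pair is in contact have measure $O(\Delta_*)$. In case (c), if $M$ is large enough, no two profiles are ever in contact.*

*Proof.* Contact of $\theta$ and $\theta'$ in stage $j$ implies

$$\operatorname{dist}\big(P(\Gamma_\theta-\Gamma_{\theta'}),\ F-F+\Lambda_j\big)\le Ch. \tag{13}$$

At time $t_0$ the first components are separated by at least $a_0/N\gg h$ modulo $a_0$. All speeds are bounded, so there is no contact before $t_0+ca_0$.

Fix a later time $t$ in stage $j$. Each component of $\sigma_\theta(t)$ has an independent summand that is uniform on an interval of length at least $ca_j$. Conditionally on $\sigma_{\theta'}$, each $s$-component therefore satisfies the restriction imposed by (13) with probability at most $Ch/a_j$. In case (c) the two components are independent.

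In case (b) with $j\ge j_*$, condition on all draws except $\sigma_\theta(t_{j-1})$. This fixes the $s$-component. The random part of the $q$-component of $P\Gamma_\theta(t)$ is

$$\int_{t_0}^t\rho\,d\sigma_\theta=\rho(t)\sigma_\theta(t)-\int_{t_0}^t\dot\rho\,\sigma_\theta.$$

The remaining draw has a coefficient of magnitude at least $\tau_{j-1}/4$ in this expression. The $q$-component is thus uniform on an interval of length at least $ca_j\tau_j\ge cb_j$. This supplies a further factor $Ch/b_j$.

In cases (a) and (b), the expected total contact time is consequently at most

$$C\sum_{j<j_*}\tau_j\frac h{a_j}+C\sum_{j_*\le j\le k}\tau_j\frac h{a_j}\frac h{b_j}=O(\Delta_*).$$

The two sums have ratios $3/2$ and $3/4$, and the second is empty in case (a).

To exclude contacts at all times, divide stage $j$ into $O(\tau_j/h)$ intervals of length at most $h$ that contain no jump of $F$. Contact anywhere in an interval implies (13) at its midpoint, with a larger constant. Conditioning on one profile's path and using independence of the other three, the probability of any fourfold contact is at most

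$$C\sum_j\frac{\tau_j}h\Big(\frac h{a_j}\Big)^3\le C(h/a_0)^2=o(1).$$

Together with Markov's inequality for the contact time, this proves the claim in (a) and (b).

In case (c), the probability of any contact is at most

$$C\sum_{j\le k}\frac{\tau_j}h\Big(\frac h{a_j}\Big)^2\le\frac{Ch\lambda}{a_0}=\frac CM.$$

This constant $C$ does not depend on $M$. Choose $M>C$. □

### D. Assembling the Law

Fix paths as in Lemma 2. For $S\subset\Theta$, put

$$\pi_S=\prod_{\theta\in S}\chi_\theta\prod_{\theta\notin S}(1-\chi_\theta).$$

These weights sum to one. For $t\ge t_0$, let agent $l$ with choice $i$ apply

$$w_l^i=\sum_S\pi_S\,w_{l,S}^i, \tag{14}$$

where the functions $w_{l,S}^i$ are defined next.

If $S=\{\theta\}$, let $w_{l,S}^i$ be agent $l$'s component of $\hat w_\theta$, for every $i$.

Suppose $|S|\in\{2,3\}$, in case (a) or (b). Encode a profile by the $0$–$1$ vector with entries $\mathbf 1\{\theta_l=i\}$. No three distinct $0$–$1$ vectors are collinear, so an affine function can take arbitrary values on $S$. Hence there are numbers $\alpha_{S,\theta,l}(i)$ such that

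$$\sum_l\alpha_{S,\theta,l}(\theta'_l)=\mathbf 1\{\theta=\theta'\}\qquad(\theta,\theta'\in S).$$

Writing $B_l=g_0\beta_l^\top$, set

$$w_{l,S}^i=\frac{\beta_l}{|\beta_l|^2}\sum_{\theta\in S}\alpha_{S,\theta,l}(i)\,\beta^\top\hat w_\theta.$$

Under any profile $\theta\in S$, these inputs produce exactly the velocity $G\hat w_\theta$. For all remaining $S$, set $w_{l,S}^i=0$.

The law (14) is bounded and has gain $O(1/h)$. Where $\chi_\theta=1$, only sets containing $\theta$ have positive weight. By Lemma 2, each such set is covered by one of the two definitions above. Under profile $\theta$, the law therefore produces the velocity $G\hat w_\theta$ at these points.

By Lemma 1 and uniqueness of solutions, its trajectory coincides with the trajectory of (12) outside the exceptional event. At times without contact, the inputs coincide as well, so $|w-d_\theta|\le C(|\dot\sigma_\theta|+|v|)$. These times contribute $O(\Delta_*)$ to (3), by Lemma 1 and (10).

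Everywhere else the error is bounded. Initialization contributes $O(a_0)$, contacts contribute $O(\Delta_*)$, and the exceptional event contributes $O(h)$. Taking $h=C/\kappa$ completes the proof of Theorem 1. □

## V. Target-achieving feedback for jointly controllable systems

We now require exact arrival and allow a matched disturbance $\omega$:

$$\dot x=Ax+B(u+\omega). \tag{15}$$

Set $1/f=0$ in Section II. By controllability, $V_\theta$, $K$, $d_\theta$ and $\Phi$ remain defined on $[0,T)$. Now $V_\theta(t,x)$ is the least energy needed to reach $H_\theta$ from $(t,x)$ without disturbance, and $u^*_\theta$ is the classical minimum-energy feedback [8].

A flow with bounded gain is injective. Exact arrival from all states thus requires unbounded gain near $T$, even for a centralized controller.

**Theorem 2.** *Under Assumption 1, fix any target tensor $H$ and any $\epsilon,\bar\omega>0$. There is a law with finite gain on each $[0,T']$, $T'<T$, with the following property. For every profile $\theta$, every initial pair $(\bar t,\bar x)\in[0,T)\times\mathbb R^n$, and every measurable disturbance with $|\omega|\le\bar\omega$, the solution of (15) satisfies*

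$$\lim_{t\to T}x(t)=H_\theta,\qquad \|u\|\le\sqrt{V_\theta(\bar t,\bar x)+\epsilon}+C_B\|\omega\|.$$

*The norms are those of $L^2(\bar t,T)$, and $C_B$ depends only on $B_1,\dots,B_L$.*

*Proof.* In this proof, $C$ depends only on $B_1,\dots,B_L$. Fix a unit vector $p$ with $p^\top B_l\ne0$ for all $l$. Partition $[0,T)$ into a locally finite sequence of intervals $I_k=[T_k,T_{k+1})$, $k\ge1$. Make them short enough that $p_k(t)^\top=p^\top\Phi(T_k)\Phi(t)^{-1}$ satisfies $|p_k|\le2$ and $|p_k^\top B_l|\ge|p^\top B_l|/2$ on $I_k$.

On one such interval, put $s=p_k^\top x$ and $w=u-Kx$. Then

$$\dot s=p_k^\top Bw+\eta,\qquad\eta=p_k^\top B\omega.$$

Choose $\hat u_l(t)$ with $p_k^\top B_l\hat u_l=1$ and $|\hat u_l|\le C$. Put $\nu_\theta=p_k^\top Bd_\theta$. Fix $M$ larger than $2\|B\|\bar\omega$ and larger than every $|d_\theta|$ and $|\nu_\theta|$ on $I_k$.

For each profile $\vartheta$, let $y_\vartheta$ be an antiderivative of $\nu_\vartheta$. Given $0<h\le a/4$, let $U\subset I_k$ be the set of times at which two of the $y_\vartheta$ are less than $2h$ apart modulo $a$. Averaging over independent uniform integration constants, we can arrange $|U|\le4N^2|I_k|h/a$. Define

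$$\chi_\vartheta=\min\{1,2\psi_a(s-y_\vartheta)\},\qquad \varphi(\xi)=M\min\Big\{1,\frac4h\operatorname{dist}(\xi,a\mathbb Z)-1\Big\}.$$

For $t\in U$, every agent uses $w_l^i=-2M\hat u_l$. For $t\notin U$, at most one $\chi_\vartheta$ is nonzero, and the agents use

$$w_l^i=2M\Big(1-\sum_\vartheta\chi_\vartheta\Big)\hat u_l+\sum_\vartheta\chi_\vartheta\Big[d_{l,\vartheta}+\Big(\frac{\varphi(s-y_\vartheta)}L+4M\,\mathbf 1\{i\ne\vartheta_l\}\Big)\hat u_l\Big]. \tag{16}$$

Each moving strip proposes a profile. An agent who knows that the proposal is wrong pushes the state through the strip.

Let $\theta$ be the true profile. Put $\xi=s-y_\theta$ and $\mu=p_k^\top Bw-\nu_\theta$, so that $\dot\xi=\mu+\eta$. Suppose $t\notin U$. If $\varphi(\xi)<M$, then $\chi_\theta=1$ and $\mu=\varphi(\xi)$. If $\varphi(\xi)=M$, each term of the convex combination (16) gives $\mu\ge M$. In particular, a wrong proposal gives at least $\nu_\vartheta-M+4M-\nu_\theta\ge M$. In both cases,

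$$\varphi(\xi)\mu\ge\varphi(\xi)^2,\qquad|w-d_\theta|\le C|\varphi(\xi)|\qquad(t\notin U). \tag{17}$$

At every time, $\mu\le-M$ when $\xi\in a\mathbb Z$. The law is Lipschitz and $\sup|\eta|<M$, so $\dot\xi<0$ in a fixed neighborhood of these points. Thus $\xi$ cannot cross them upward, and it increases by at most $a$ over any subinterval of $I_k$.

The function $\varphi$ is $a$-periodic, has nonnegative mean, and satisfies $|\varphi|\le M$. On any subinterval it follows that $\int\varphi(\xi)\dot\xi\,dt\le Ma$. By (17),

$$\int\varphi^2\le\int\varphi\mu+CM^2|U|\le Ma+CM^2|U|+\frac12\int\varphi^2+\frac12\int\eta^2.$$

Consequently

$$\int|w-d_\theta|^2\le C(Ma+M^2|U|)+C\int|\omega|^2.$$

Choose first $a$ and then $h$ so that the first term on the right is at most $2^{-k-1}\epsilon$. Summing over the intervals gives

$$\|u-u^*_\theta\|^2\le\epsilon/2+C\|\omega\|^2.$$

Now apply (2) to the total input $u+\omega$. For every $t<T$,

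$$V_\theta(t,x(t))+\int_{\bar t}^t|u+\omega|^2\le V_\theta(\bar t,\bar x)+\epsilon+C\|\omega\|^2.$$

This proves the energy bound. It also shows that $V_\theta$ stays bounded. Since $W(t)\to0$ and

$$|H_\theta-e^{A(T-t)}x(t)|^2\le\|W(t)\|\,V_\theta(t,x(t)),$$

the state converges to $H_\theta$. □

**Remark 2.** Without disturbance, the energy is within $\epsilon$ of the centralized minimum for each profile and each initial condition. The law has no memory, so the conclusion applies afresh after a jump of the state or an unannounced change of choice. The theorem bounds the energy of the controls, not their amplitude.

## VI. Conclusions

For jointly controllable linear systems, memoryless feedback can realize any choice-based target at nearly the centralized energy. With a terminal penalty, a generic target and a random initial state, a gain bound $\kappa$ leaves an excess cost that decays with exponent $2/3$, $4/5$ or $1$. The exponent reflects how readily trajectories belonging to different choices can avoid one another.

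Two quantitative questions remain open. For input rank at least two, our bounds differ by a factor $\log^2\kappa$. We have also not determined how the constants in Theorem 1 depend on the number of choices and on the structure of the target tensor.
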